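# LINEAR BOUNDS ON THE EMPIRICAL MEASURE OF AN ARBITRARY CLASS OF SETS

Claude

*Autonomous unpublished manuscript*

> Let $P_n$ be the empirical measure of a sample from $P$, and let $\mathcal C$ be any countable class of sets. No entropy or dimension condition is imposed. We determine when $P_n$ is bounded below on $\mathcal C$ by a multiple of $P$. If the sets have probability at most $t$ and $nt\ge1$, then $E\inf_C P_n(C)$ is certified, to within $\varepsilon t$, by a deterministic compression scheme using $O_\varepsilon(nt)$ bits and $O_\varepsilon(nt)$ points. Conversely, the scheme returns the bound for samples larger by a factor polynomial in $1/\varepsilon$. Necessary and sufficient conditions follow for the lower linear bound in probability and for the one-sided ratio law of large numbers.
>
> Among sequences increasing to infinity, the best lower linear bound has the same upper class as $n$ times the largest probability of a set holding at most one observation.
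>
> The lower bounds in probability carry over, with changed constants, to nonidentically distributed observations with average law $P$ and only limited independence.

*AMS 2020 subject classifications.* Primary 60E15, 60F15; Secondary 62G30, 68Q32.

*Key words and phrases.* Empirical measure, linear bounds, ratio limit theorems, sample compression, containers, upper classes, non i.i.d. case.

**1. Introduction and statement of the theorems.** Let $X_1,X_2,\dots$ be independent with common law $P$ on a measurable space $\mathcal X$, and let $P_n$ be the empirical measure of the first $n$ of them. All classes below are countable classes of measurable sets. For a class $\mathcal C$ put

$$L_n\equiv\inf_{C}P_n(C),\qquad M_n\equiv\sup_{C}\frac{P(C)}{P_n(C)\vee n^{-1}},\qquad W_n\equiv\sup\{nP(C):nP_n(C)\le1\},$$

where an empty supremum is 0. Thus $M_n$ is the least $\lambda$ for which $P_n\vee n^{-1}\ge P/\lambda$ on $\mathcal C$.

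Suppose that $P$ is uniform on $(0,1)$ and $\mathcal C$ consists of the intervals $[0,x]$ with $x$ rational. Then $M_n$ is bounded in probability (Chang (1964)). Shorack and Wellner (1978) found that its upper class sequences are those of $W_n$, which here is $n$ times the second order statistic. Our aim is to find which classes obey such bounds, and for what reason.

The upper linear bound is a one-dimensional matter. Let $\tau(x)=\inf\{P(C):x\in C,\ P(C)>0\}$. Then $\sup P_n(C)/P(C)$, taken over sets of positive probability, lies between $\max_{i\le n}1/(n\tau(X_i))$ and $\sup_tP_n(\tau\le t)/t$. We therefore study only the lower bound.

For ratio bounds on the line see Wellner (1978). For classes with controlled entropy see Alexander (1987) and Giné and Koltchinskii (2006), and for the related problem of empty sets in Vapnik–Chervonenkis classes see Hanneke (2016) and Kupavskii and Zhivotovskiy (2020). For arbitrary classes, Vapnik and Chervonenkis (1991) characterized the one-sided law of large numbers with additive error. Park and Pham (2024) showed that upper bounds on positive empirical processes are always explained by a union bound. Theorem 1 is a counterpart for lower bounds on sets, at the scale of the sets themselves.

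Say that a finite set *misses* a class if it is disjoint from at least one member. A *scheme* for $\mathcal C$, of *size* $k>0$, *width* $w$ and *value* $v$, consists of

- at most $e^k$ subclasses $\mathcal C_j$ whose union is $\mathcal C$;
- for each $j$, a *window* $B_j\subset\mathcal X$ with $P(B_j)\le w$;
- for each $j$ and each $S\subset B_j$ with $|S|\le k$, a *core* $D_j(S)\subset B_j$ with $P(D_j(S))\ge v$.

The indicator of $y\in D_j(S)$ must be jointly measurable in $y$ and the points of $S$. The one further requirement is:

$$\text{if a finite }F\text{ misses }\mathcal C_j,\text{ then }F\cap D_j(S)=\emptyset\text{ for some }S\subset F\cap B_j\text{ with }|S|\le k.\tag{1}$$

We call $S$ a *fingerprint* of $F$. A scheme may depend on $P$, but its definition involves no sampling.

For the intervals $[0,x]$ with $t\le x\le2t$, the single window $[0,t]$ is its own core. For all intervals with length in $[t,2t]$, the cells of a grid of mesh $t/2$ serve in the same way, and the size is about $\log(1/t)$.

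THEOREM 1. (i) *Let $\mathcal C$ be nonempty, with $P(C)\le t$ for all $C\in\mathcal C$. Let $nt\ge1$, and let $q\ge2$ be an integer. Then $\mathcal C$ has a scheme of*

$$\text{size }\ 48q^8nt,\qquad\text{width }\ 16q^3t,\qquad\text{value }\ EL_n-7t/q .$$

(ii) *If $\mathcal C$ has a scheme of size $k$, width $w$ and value $v$, then for $2k/N\le\delta\le v$*

$$\Pr(L_N\le v-\delta)\le\big[e^2(1+Nw/k)\big]^k\exp\Big(-\frac{N\delta^2}{8v}\Big).\tag{2}$$

*This remains true if each $C\in\mathcal C_j$ is replaced by $C\cap B_j$.*

The two parts invert one another. Indeed, inserting the scheme of (i) into (2) gives, for an absolute constant $c$,

$$\Pr(L_N\le EL_n-8t/q)\le\exp(-Nt/16q^2)\qquad\text{for } N\ge cq^{11}n .$$

So any lower linear bound on sets of comparable probability can be proved, at a constant cost in sample size, by a union bound over windows and fingerprints. The theorem is informative when $EL_n$ is comparable with $t$. We have not tried to optimize the powers of $q$.

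Part (ii) is the sample compression argument of Littlestone and Warmuth (1986); the substance is in (i). Fingerprints come from the container method of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). The closest earlier result we know is a container theorem of Campos and Samotij (2024), which holds for arbitrary hypergraphs and essentially covers the case of $t$ of order 1. Its fingerprints have size proportional to the whole sample. Linear bounds concern small sets, and require size $O(nt)$ and width $O(t)$ however small $t$ may be.

For dyadic $t=\frac12,\frac14,\dots$ let $\mathcal C(t)\equiv\{C\in\mathcal C:t\le P(C)\le2t\}$.

THEOREM 2. *For any $P$ and $\mathcal C$ the following are equivalent. In each statement $K$ denotes some finite constant.*

(i) *$M_n$ is bounded in probability.*

(ii) *Every $\mathcal C(t)$ has a scheme of size $K$, width $Kt$ and value $t/K$.*

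(iii) *There are sets $B_{1/2}\supset B_{1/4}\supset\cdots$ with $P(B_t)\le Kt$ such that, for each $t$, with probability at least $\frac12$ those of the first $\lceil K/t\rceil$ observations that fall in $B_t$ meet every member of $\mathcal C(t)$.*

(iv) *$\Pr(M_n>\lambda)\le Ke^{-\lambda/K}$ for all $n$ and all $\lambda>0$.*

Note that (iii) exhibits a chain of sets behind every instance of Chang's theorem. The members of $\mathcal C(t)$ may cover the whole space, yet they are all met by the few observations in one set of probability $O(t)$. Also, since $M_n/n$ decreases, (iv) and Borel–Cantelli along $n=2^j$ give $M_n=O(\log\log n)$ a.s.

THEOREM 3. *Let $\mathcal C_n$ be nonempty classes with $P(C)\ge t_n$ on $\mathcal C_n$, where $nt_n\to\infty$. Then*

$$\inf_{C\in\mathcal C_n}P_n(C)/P(C)\to1\quad\text{in probability}$$

*if and only if the following holds. For each $\varepsilon\in(0,\frac12)$ there are $K<\infty$ and $\gamma_n\to0$ such that, for all large $n$ and all $t\ge t_n$, the class $\{C\in\mathcal C_n:t\le P(C)\le(1+\varepsilon)t\}$ has a scheme of size $\gamma_nnt$, width $Kt$ and value $(1-\varepsilon)t$.*

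The almost sure principle of Shorack and Wellner also needs no structure on $\mathcal C$.

THEOREM 4. *Let $0<\lambda_n\nearrow\infty$, and let $\pi_j\equiv\Pr(W_n>\lambda_n\text{ for some }2^j\le n\le2^{j+1})$. For any $P$ and $\mathcal C$,*

$$\Pr(M_n>\lambda_n\text{ i.o.})=\Pr(W_n>\lambda_n\text{ i.o.})=\begin{cases}0&\text{if }\sum_j\pi_j<\infty,\\[2pt] 1&\text{if }\sum_j\pi_j=\infty.\end{cases}$$

No constant factor is lost here. For the intervals $[0,x]$ and such $\lambda_n$, this reduces their Theorem 3 to their Theorem 1(ii). For other classes the $\pi_j$ must still be estimated.

**2. Proofs.** For a finite measure $\mu$, let $\Pi_\mu$ be a Poisson process with mean measure $\mu$, and put $Q(\mu,\mathcal C)\equiv\Pr(\Pi_\mu\text{ misses }\mathcal C)$. Point configurations are added with multiplicity. If $\phi$ grows at most linearly in the number of points, termwise differentiation of the Poisson series gives

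$$\frac d{dr}E\phi(\Pi_{r\mu})=\int E\big[\phi(\Pi_{r\mu}+x)-\phi(\Pi_{r\mu})\big]\,\mu(dx).\tag{3}$$

We need four lemmas. The first converts a lower bound on counts into a small probability of an empty set. It is in the spirit of the Poisson entropy inequalities of Wu (2000).

LEMMA 1. *Under the hypotheses of Theorem 1(i), with $s=q^2n$,*

$$-\log Q(sP,\mathcal C)\ge s\,(EL_n-2t/q).$$

PROOF. Let $\mu=sP$ and $\theta=(1-e^{-q})/q$. Let $Z(Y)$ be the least number of points of the configuration $Y$ in a member of $\mathcal C$. For $0\le r\le1$ put

$$G_r(Y)=-\log E\exp\big(-qZ(Y+\Pi_{r\mu})\big),\qquad u(r)=EG_r(\Pi_{\theta(1-r)\mu}).$$

Adding a point raises $Z$ by 0 or 1, so $\Delta_x\equiv G_r(Y+x)-G_r(Y)$ lies in $[0,q]$. By (3), $\partial_rG_r(Y)=\int(1-e^{-\Delta_x})\,\mu(dx)$. A second use of (3) gives

$$u'(r)=E\int\big(1-e^{-\Delta_x}-\theta\Delta_x\big)\,\mu(dx)\ge0,$$

since $1-e^{-y}\ge\theta y$ on $[0,q]$. Hence

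$$-\log Q(\mu,\mathcal C)\ge u(1)\ge u(0)=qEZ(\Pi_{\theta\mu}).$$

Now $Z(Y+Y')\ge Z(Y)+Z(Y')$. Splitting $\Pi_{\theta\mu}$ into groups of $n$ points and a remainder thus gives $EZ(\Pi_{\theta\mu})\ge(\theta s-n)EL_n$. Finally, $q(\theta s-n)=s(1-e^{-q}-1/q)\ge s(1-2/q)$, and $EL_n\le t$. □

The second lemma is the usual second moment bound.

LEMMA 2. *Let $b>0$. Suppose $\mu(C)\le m$ on $\mathcal D$ and $Q(\mu,\mathcal D)<\frac12e^{-b}$. Then there is a list of fewer than $e^m$ members of $\mathcal D$ such that each $C\in\mathcal D$ has $\mu(C\cap H)>b$ for some $H$ in the list.*

PROOF. Suppose $H_1,\dots,H_r\in\mathcal D$ have pairwise intersections of measure at most $b$. Let $U=r^{-1}\sum_ie^{\mu(H_i)}1[\Pi_\mu\cap H_i=\emptyset]$. Then $EU=1$ and

$$EU^2=r^{-2}\sum_{i,j}e^{\mu(H_i\cap H_j)}\le e^b+e^m/r .$$

Since $Q(\mu,\mathcal D)\ge1/EU^2$, we must have $r<e^m$.

Build a maximal family of this kind greedily along an enumeration of $\mathcal D$. A set outside the family has the required property by maximality. A set $C$ in the family has it with $H=C$, because $e^{-\mu(C)}\le Q(\mu,\mathcal D)<e^{-b}$. □

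The third lemma is the main step. Given a trial window $B$, it shows that each set either belongs to a class that is already hard to miss inside $B$, or overlaps one of a short list of sets outside $B$. The proof compares sets selected by independent samples. Overlaps of such sets are also the tool in the analysis of majority votes for Vapnik–Chervonenkis classes; see Rawal and Zhivotovskiy (2026). Write $\mathcal D\cap B\equiv\{C\cap B:C\in\mathcal D\}$.

LEMMA 3. *Let $q\ge2$ be an integer, $m\ge q^2$, $b=m/q$ and $J=4q^2$. Let $\mathcal C$ be nonempty, with $\mu(C)\le m$ on $\mathcal C$ and $Q(\mu,\mathcal C)=e^{-\alpha}$. For each measurable $B$ there is a list $\mathcal L_B$ of at most $e^{6q^2m}-1$ subsets of $B^c$, each of measure at most $m$, such that*

$$\mathcal C_B\equiv\{C\in\mathcal C:\mu(C\cap H)\le m/(16q^3)\text{ for all }H\in\mathcal L_B\}$$

*satisfies*

$$Q(J\mu,\mathcal C_B\cap B)\le\exp\big(-J(\alpha-4b)\big).\tag{4}$$

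PROOF. Note that $0\le\alpha\le m$ and $b\ge1$. For a finite configuration $Y$ in $B$, let

$$\mathcal D(Y)=\{C\setminus B:C\in\mathcal C,\ C\cap Y=\emptyset\}.$$

Call $Y$ *free* if $Q(\mu,\mathcal D(Y))\ge\frac12e^{-b}$. Let $Y_1,\dots,Y_J$ be independent copies of $\Pi_\mu\cap B$. The parts of $\Pi_\mu$ inside and outside $B$ are independent, so $e^{-\alpha}=EQ(\mu,\mathcal D(Y_1))$. Therefore

$$\text{(a)}\qquad\Pr(Y_1\text{ is free})\le2e^{b-\alpha}\le e^{2b-\alpha}.$$

If $Y$ is free, let $\mathcal H(Y)$ be the empty list. Otherwise let $\mathcal H(Y)$ be the list that Lemma 2 gives for $\mathcal D(Y)$, built along a fixed enumeration of $\mathcal C$. Then $\mathcal H(Y)$ is measurable in $Y$ and takes countably many values.

We next trim the sets so that two independent lists rarely overlap. Put $\beta=m/(8q^2)$ and $\sigma=J^{-2}e^{-Jm}$. To each set $H$ of the form $C\setminus B$ attach a subset $H^\circ$, initially $H$ itself. Start with $\mathcal L_B$ empty. Say that $(Y,Y')$ *collides* if

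$$\mu(H^\circ\cap H')>\beta\quad\text{for some }H\in\mathcal H(Y)\text{ and }H'\in\mathcal H(Y').$$

As long as $\Pr((Y_1,Y_2)\text{ collides})>\sigma$, repeat the following round. By Fubini, choose $y$ with $\Pr((Y_1,y)\text{ collides})>\sigma$, and add the members of $\mathcal H(y)$ to $\mathcal L_B$. For every $H$ such that $\mu(H^\circ\cap H')>\beta$ for some $H'\in\mathcal H(y)$, replace $H^\circ$ by $H^\circ\setminus H'$ for one such $H'$.

The quantity $E\sum_{H\in\mathcal H(Y_1)}\mu(H^\circ)$ is initially at most $me^m$, and each round lowers it by at least $\beta\sigma$. So the procedure stops, with

$$|\mathcal L_B|\le\frac{me^{2m}}{\beta\sigma}=128q^6e^{(4q^2+2)m}\le e^{6q^2m}-1.$$

For the final sets $H^\circ$ we have

$$\text{(b)}\qquad\Pr\big((Y_i,Y_j)\text{ collides for some }i<j\big)\le J^2\sigma=e^{-Jm}.$$

Each $H$ was cut at most $m/\beta=8q^2$ times, each time by a member of $\mathcal L_B$. Hence

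$$\text{(c)}\qquad\mu\big(C\cap(H\setminus H^\circ)\big)\le8q^2\cdot\frac m{16q^3}=\frac b2\qquad\text{for all }C\in\mathcal C_B .$$

Suppose now that no pair $(Y_i,Y_j)$ with $i<j$ collides, and that some $C\in\mathcal C_B$ is disjoint from all the $Y_i$. If $Y_i$ is not free, there is an $H_i\in\mathcal H(Y_i)$ with $\mu(C\cap H_i)>b$. By (c), $\mu(C\cap H_i^\circ)>b/2$. Two such sets satisfy $\mu(H_i^\circ\cap H_j^\circ)\le\beta$. If there were $4q$ of them, Bonferroni's inequality would give

$$\mu(C)>4q\cdot\frac b2-\binom{4q}2\beta>m,$$

which is impossible. So at least $J-4q$ of the $Y_i$ are free.

The sum of the $Y_i$ is distributed as $\Pi_{J\mu}\cap B$. Using (a), (b) and $4q\alpha\le4qm=Jb$, we conclude that

$$Q(J\mu,\mathcal C_B\cap B)\le e^{-Jm}+2^Je^{(2b-\alpha)(J-4q)}\le(1+2^J)e^{-J(\alpha-3b)}.$$

Since $1+2^J\le e^{Jb}$, this proves (4). □

The last lemma supplies fingerprints inside a window. It is a variant of the container argument of Campos and Samotij (2024).

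LEMMA 4. *Let $\nu$ be a finite measure, and let $\mathcal D$ be a nonempty class of subsets of $B$ with $\nu(C)\le m'$ on $\mathcal D$. Let $\eta>0$. There are sets $D(S)\subset B$, depending measurably on the finite set $S\subset B$, with*

$$\nu(D(S))\ge-\log Q(\nu,\mathcal D)-\eta\,\nu(B),$$

*such that each finite $F\subset B$ that misses $\mathcal D$ has a subset $S$ with $|S|\le m'/(2\eta)$ and $F\cap D(S)=\emptyset$.*

PROOF. Let $Q_r(S)=\Pr(S+\Pi_{r\nu}\text{ misses }\mathcal D)$. If $S$ misses $\mathcal D$, then $Q_0(S)=1$ and $Q_r(S)\ge e^{-rm'}$. For such $S$ define

$$h_S(x)=\int_0^1\Big(1-\frac{Q_r(S+x)}{Q_r(S)}\Big)dr,\qquad D(S)=\{x\in B:h_S(x)>\eta\}.$$

For other $S$ put $D(S)=D(\emptyset)$. Measurability follows from the countability of $\mathcal D$ and Fubini.

We have $0\le h_S\le1$, with $h_S=0$ off $B$. By (3),

$$\int h_S\,d\nu=-\log Q_1(S)\ge-\log Q(\nu,\mathcal D).$$

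The left side is at most $\nu(D(S))+\eta\,\nu(B)$, which gives the bound on $\nu(D(S))$.

Given $F$, start with $S=\emptyset$, and add a point of $F\cap D(S)$ to $S$ as long as there is one. Every $S\subset F$ misses $\mathcal D$, so

$$\Phi(S)\equiv-\int_0^1\log Q_r(S)\,dr\in[0,m'/2].$$

Since $-\log y\ge1-y$, adding $x$ raises $\Phi$ by at least $h_S(x)>\eta$. Thus the process ends within $m'/(2\eta)$ steps. □

PROOF OF THEOREM 1. (i) Let $s=q^2n$, $\mu=sP$ and $m=st\ge q^2$, and use the notation of Lemma 3.

Given $C\in\mathcal C$, start with $B=\emptyset$. While $C\notin\mathcal C_B$, choose $H\in\mathcal L_B$ with $\mu(C\cap H)>m/(16q^3)$ and replace $B$ by $B\cup H$. The chosen sets are disjoint, so this stops in fewer than $16q^3$ steps. At that point $C\in\mathcal C_B$ and $\mu(B)\le16q^3m$.

The number of sets $B$ that can arise in this way is at most

$$\big(e^{6q^2m}\big)^{16q^3}\le e^{48q^6m}.$$

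Take the final sets $B$ as windows and the corresponding $\mathcal C_B$ as subclasses.

For each window apply Lemma 4 to $\mathcal C_B\cap B$, with $\nu=J\mu$, $m'=Jm$ and $\eta=1/(16q^4)$. If $F$ misses $\mathcal C_B$, then $F\cap B$ misses $\mathcal C_B\cap B$. So (1) holds with fingerprints of at most $32q^6m$ points.

Since $\eta\,\nu(B)\le Jb$, (4) shows that every core $D$ has $\mu(D)\ge\alpha-5b$. By Lemma 1,

$$P(D)\ge\alpha/s-5t/q\ge EL_n-7t/q .$$

The size is $48q^6m=48q^8nt$, and the width is $16q^3t$.

(ii) Suppose $P_N(C\cap B_j)\le v-\delta$ for some $j$ and some $C\in\mathcal C_j$. Apply (1) to the set of observations outside $C$. We obtain a set $T$ of at most $k$ indices, with $X_i\in B_j$ for $i\in T$, such that every observation in $D\equiv D_j(\{X_i:i\in T\})$ lies in $C\cap B_j$. Hence

$$V\equiv\#\{i\le N:i\notin T,\ X_i\in D\}\le N(v-\delta).\tag{5}$$

Fix $j$ and $T$, and condition on $(X_i)_{i\in T}$. Then $V$ is a sum of independent indicators with mean at least $Nv-k\ge N(v-\delta/2)$. By Chernoff's bound, (5) has conditional probability at most $\exp(-N\delta^2/8v)$. Finally,

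$$\sum_j\sum_{|T|\le k}\Pr(X_i\in B_j\text{ for all }i\in T)\le e^k\sum_{i\le k}\frac{(Nw)^i}{i!}\le\big[e^2(1+Nw/k)\big]^k,\tag{6}$$

because $(Nw)^i\le k^i(1+Nw/k)^k$ for $i\le k$. Multiplying the two bounds gives (2). □

PROOF OF THEOREM 2. We may take $K\ge1$ and ignore empty classes $\mathcal C(t)$. We first show that each of (i) and (iii) provides a $K_0$ and, for every $t$, an $n$ with

$$\text{(d)}\qquad1\le nt\le K_0,\qquad E\inf_{C\in\mathcal C(t)}P_n(C)\ge t/K_0 .$$

Under (i), choose $\lambda\ge1$ with $\Pr(M_n\le\lambda)\ge\frac12$ for all $n$, and take $n=\lceil2\lambda/t\rceil$. Under (iii), take $n=\lceil K/t\rceil$. In either case, with probability at least $\frac12$ every member of $\mathcal C(t)$ contains an observation. The expectation in (d) is thus at least $1/(2n)$, and (d) follows. Theorem 1(i), with $2t$ in place of $t$ and $q=\lceil28K_0\rceil$, now gives (ii).

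Assume (ii). If $nt\ge4K^2$, then (2) with $\delta=t/(2K)$ gives

$$\text{(e)}\qquad\Pr\Big(\inf_{C\in\mathcal C(t)}P_n(C\cap B'_t)\le\frac t{2K}\Big)\le\big[e^2(1+nt)\big]^Ke^{-nt/(32K)},$$

where $B'_t$ is the union of the windows for $\mathcal C(t)$. Note that $P(B'_t)\le Ke^Kt$. The right side of (e) is at most $\frac12$ once $nt$ exceeds a constant. So (iii) holds with $B_t$ equal to the union of the $B'_u$ over dyadic $u\le t$.

If $M_n>\lambda$, then for some dyadic $t>\lambda/(2n)$ there is a $C\in\mathcal C(t)$ with $P_n(C)<2t/\lambda$. For $\lambda\ge8K^2$ we may sum (e) over these $t$. This gives (iv) with a larger constant. Clearly (iv) implies (i). □

PROOF OF THEOREM 3. Suppose the schemes exist, and apply (2) with $\delta=\varepsilon t$. Since $\gamma_n\log(e^2(1+K/\gamma_n))\to0$, the bound is at most $\exp(-\varepsilon^2nt/16)$ for large $n$, uniformly in $t\ge t_n$. Its sum over $t=t_n(1+\varepsilon)^i$, $i\ge0$, tends to 0. So the infimum of the ratio is at least $(1-2\varepsilon)/(1+\varepsilon)$ with probability tending to 1. It is at most $1+o_p(1)$, by Chebyshev's inequality for a single member of $\mathcal C_n$.

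Conversely, suppose the infimum tends to 1, and put

$$\Delta_{n,l}=\sup_{C\in\mathcal C_n}\big(1-P_l(C)/P(C)\big).$$

Then $\delta_n\equiv E\Delta_{n,n}\ge0$, and $\delta_n\to0$ because $\Delta_{n,n}\le1$. Conditioning on the first $l$ observations and using Jensen's inequality gives $lE\Delta_{n,l}\le n\delta_n$ for $l\le n$.

Take $l=\lceil n\delta_n^{1/2}\vee t_n^{-1}\rceil$. Then $l=o(n)$, $lt_n\ge1$ and $E\Delta_{n,l}\le\delta_n^{1/2}$. Each nonempty class in the statement therefore has $EL_l\ge(1-\delta_n^{1/2})t$. Apply Theorem 1(i) with sample size $l$, with $2t$ in place of $t$, and with $q=\lceil28/\varepsilon\rceil$. □

PROOF OF THEOREM 4. Let $A_j$ be the event that defines $\pi_j$.

Suppose $\sum\pi_j=\infty$. We use the projection bound for symmetric statistics (compare Dembo, Kagan and Shepp (2001)). For $i<j$, split the first $2^j$ observations into $2^{j-i-1}$ blocks of length $2^{i+1}$. The conditional probabilities of $A_j$ given the separate blocks are independent. They are also identically distributed, since $A_j$ is symmetric in the first $2^j$ observations. By Bessel's inequality each has variance at most $2^{i+1-j}\pi_j$. As $A_i$ depends only on the first block,

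$$|\operatorname{Cov}(1_{A_i},1_{A_j})|\le2^{(i+1-j)/2}(\pi_i\pi_j)^{1/2}.$$

The variance of $\sum_{j\le r}1_{A_j}$ is thus at most a constant times its mean. Chebyshev's inequality gives $\Pr(A_j\text{ i.o.})=1$. Since $M_n\ge W_n$, both probabilities in the theorem equal 1.

Suppose $\sum\pi_j<\infty$, so that $\Pr(A_j\text{ i.o.})=0$. For $l\ge1$ let $E_{jl}$ be the event that, for some $n\in[2^j,2^{j+1}]$ and some $C$,

$$\text{(f)}\qquad2^l\le k\equiv nP_n(C)<2^{l+1}\qquad\text{and}\qquad nP(C)>k\lambda_n .$$

If $M_n>\lambda_n$ for such an $n$, then $A_j$ or some $E_{jl}$ occurs. Now (f) forces $k<n/\lambda_n$. Hence for all large $j$, either $E_{jl}$ is empty, or $k\le n/8$ in (f) and $j-l$ is so large that $256\pi_{j-l}\le\frac12$.

On $E_{jl}$ take the largest $n$ for which (f) holds, and then the first such $C$. The event that $(n,C,k)$ takes a given value is symmetric in $X_1,\dots,X_n$. Given that event, the indices of the observations in $C$ form a uniform $k$-subset of $\{1,\dots,n\}$.

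Split the first $2^j$ indices into $g=2^{l-1}$ blocks of length $2^{j-l+1}$, and mark the first $n'=\lceil n/2^l\rceil$ indices of each block. At most $n/2+k/2\le9n/16$ indices are marked. The random $k$-subset avoids them all with probability at least $(7/16-1/8)^k\ge256^{-g}$.

When it does, each block, regarded as a sample of its own, has

$$W_{n'}\ge n'P(C)>\lambda_n\ge\lambda_{n'},\qquad 2^{j-l}\le n'\le2^{j-l+1}.$$

The blocks are independent, so

$$\Pr(E_{jl})\le(256\pi_{j-l})^g\le256\,\pi_{j-l}\,2^{1-g}.$$

This is summable over $j$ and $l$, and Borel–Cantelli completes the proof. □

REMARK. Fingerprints cannot be replaced by a uniform law of large numbers for suitably shrunken sets. Fix $d$. Let $\mathcal X$ be the union of two disjoint copies $\mathcal X_1,\mathcal X_2$ of $\{1,\dots,100d^2\}^d$, with $P$ uniform. For a $d\times d$ matrix $A$ over this alphabet, form $C_A$ by deleting from $\mathcal X$ the rows of $A$ in $\mathcal X_1$ and the columns of $A$ in $\mathcal X_2$.

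This class has a scheme of size 1 and value $0.49$, with window $\mathcal X$. For $x\in\mathcal X_1$ let $D(\{x\})$ consist of the vectors in $\mathcal X_2$ having no entry in common with $x$, and let every other core be $\mathcal X_1$. Then (1) holds, because each row of a matrix meets each column. So $\Pr(L_n>0.4)\to1$ uniformly in $d$.

On the other hand, any functions $0\le f_A\le1_{C_A}$ with $Pf_A\ge v$ satisfy

$$E\sup_A(P-P_n)f_A\ge v/2\qquad\text{for all }n\le d .$$

To see this, let $A$ be uniform. After interchanging rows and columns if necessary, $EP(f_A1_{\mathcal X_1})\ge v/2$. Couple $A$ to the sample by using the observations in $\mathcal X_1$ as its first rows and filling the rest independently. Then $f_A$ vanishes at those observations, and $EP_nf_A=EP(f_A1_{\mathcal X_2})$. Subtracting gives the claim.

**3. The case of arbitrary distributions.** Let $X_{N1},\dots,X_{NN}$ have arbitrary laws whose average is $P$. Let $\tilde L_N$ and $\tilde M_N$ be formed from their empirical measure; $L_n$ and $M_n$ still refer to i.i.d. sampling from $P$. The observations are *$r$-wise independent* if any $r$ or fewer of them are independent. For half-lines and independent observations, linear bounds in probability are due to van Zuijlen (1978).

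THEOREM 5. (i) *For each $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$, with the following property. If $\mathcal C$ is nonempty, $P(C)\le t$ on $\mathcal C$, $nt\ge1$, and the $X_{Ni}$ are $\lceil Knt\rceil$-wise independent, then*

$$\Pr(\tilde L_N\le EL_n-\varepsilon t)\le(Kn/N)^{nt}.$$

(ii) *Suppose $M_n$ is bounded in probability. Then there is an integer $K$, depending only on $P$ and $\mathcal C$, such that for all $N$ and $\lambda>0$*

$$\Pr(\tilde M_N>\lambda)\le\begin{cases}K/\lambda&\text{if the }X_{Ni}\text{ are }K\text{-wise independent},\\[2pt] Ke^{-\lambda/K}&\text{if the }X_{Ni}\text{ are independent}.\end{cases}$$

PROOF. Apart from independence, the proof of (2) uses only the average of the laws. So (2) holds for independent $X_{Ni}$, and the proof of Theorem 2(iv) gives the second bound in (ii).

Now take a scheme with its size $k$ rounded up to an integer, and suppose the observations are $5k$-wise independent. We claim that for $0<\delta\le v$

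$$\Pr(\tilde L_N\le v-\delta)\le8\Big(\frac{10^4kw^3}{N\delta^4}\Big)^k.\tag{7}$$

Since $\delta\le v\le w$, the claim is trivial unless $N\delta\ge10^4k$, which we now assume.

Bellare and Rompel (1994) proved that a sum $V$ of $r$-wise independent $[0,1]$-valued variables, with $r\ge4$ even, satisfies

$$\Pr(|V-EV|\ge a)\le8\big((rEV+r^2)/a^2\big)^{r/2}\qquad\text{for all }a>0 .$$

Given the observations indexed by $T$, the summands of $V$ in (5) are $4k$-wise independent, and the mean of $V$ lies in $[Nv-k,Nw]$. Taking $r=4k$ and $a=N\delta/2$, we find that (5) has conditional probability at most $8(32kw/(N\delta^2))^{2k}$. The bound (6) is unchanged, and is at most $(5e^2Nw/(4k))^k$. Multiplying proves (7).

For (i), apply (7) to the scheme of Theorem 1(i), with $q\ge8/\varepsilon$ and $\delta=t/q$. If $\delta>v$, the event in (i) is empty. Otherwise the right side of (7) is at most $(Kn/N)^k$, and $k\ge nt$. This proves (i) for $N\ge Kn$, and for smaller $N$ it is trivial.

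For the first bound in (ii), apply (7) to the schemes of Theorem 2(ii) with $\delta=v/2$. The probability for $\mathcal C(t)$ is at most a constant times $1/(Nt)$. Sum over dyadic $t>\lambda/(2N)$ as before. □

We offer no analogue of Theorem 4 here, since the i.i.d. series tests can fail for arbitrary laws even on the line. In particular, Theorem 4 of Shorack and Wellner (1978) needs a further hypothesis. Let $X_{ni}=U_i-i$, with the $U_i$ independent and uniform on $(0,1)$. At the point $X_{nn}$ the ratio of the empirical df to the average df is $1/U_n$. This exceeds $\lambda_n=n$ infinitely often a.s., although $\sum(n\lambda_n)^{-1}<\infty$.
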